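# Frequent Switching without Temporal Interference: A Sample Average Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that compares two policies on a single system would like to switch between them often, so that both face the same outside conditions. It would also like to report the plain difference in average rewards. Temporal interference appears to rule out doing both. In the Markov chain model of Glynn, Johari and Rasouli, sample averages are known to be consistent if switches are rare, or if they are confined to one regeneration state, which a large system almost never visits.

We ask how often an experiment can switch while keeping sample averages consistent. Under equal allocation the answer is a fraction $1-\|\pi_1-\pi_2\|_{TV}$ of all time steps, where $\pi_1,\pi_2$ are the two stationary distributions. We attain this limit with a design that does not know the chains and stores only two histograms. Started from finitely many stationary samples, it makes the state exactly stationary for the chain being run, at every step, and no design with this property guarantees a larger switching probability. The design needs to observe only a statistic that is sufficient for $(\pi_1,\pi_2)$. This statistic need not be Markov, and our error bounds do not involve the number of states. With an arbitrary statistic, the unadjusted sample average is doubly robust: its bias is bounded by the product of a density ratio error and a value function error, although neither object is estimated.

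## 1 Introduction

Consider a ridesharing platform that tests a new pricing rule by turning it on and off for a whole city. Frequent switching protects the comparison from weather, events and other slowly varying shocks. But each switch hands one rule a state that the other rule produced, and this *temporal interference* biases the difference in average rewards.

Glynn, Johari and Rasouli [8] model the two rules as unknown Markov chains on a common state space, and find the optimal design for the maximum likelihood estimator (MLE). In closing, they observe that plain sample averages are consistent under a *regenerative* policy, which changes chains in one fixed state only. Thus a suitable choice of switching times can remove the bias entirely. Such a policy needs to recognize that state, however, and in a large system it will hardly ever switch. This raises the question we study: *how often can an experiment switch without biasing sample averages, and what must the experimenter know and observe to do so?*

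We first find the limit (Sections 3 and 4). Sample averages are consistent exactly when, in each state, switches in the two directions asymptotically cancel. With equal allocation, this caps the switching rate at the overlap $\sum_x\min\{\pi_1(x),\pi_2(x)\}$ of the stationary distributions. A regenerative policy collects at most one term of this sum. When the treatment changes the steady state only slightly, the full sum is close to one.

Our main contribution is a design, Relay, that attains the limit without knowing the chains (Section 5). It uses the single real system to advance many virtual copies of each chain, passing control from one copy to another when they meet. Given stationary starting points for the copies, Relay has exactly no interference at every time step, and its guaranteed switching probability is optimal among designs with this property. It suffices to observe a sufficient statistic for $(\pi_1,\pi_2)$, and in general nothing less will do.

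Section 6 studies the resulting estimator. When the state is observed, switching at the maximal rate costs nothing in asymptotic variance relative to running the chains separately. When only a sufficient statistic is observed, we prove finite-sample bounds free of the number of states. Outside shocks then have a bounded cost however persistent they are, which is false for any design with a vanishing switching rate. When the statistic is arbitrary, the sample average is doubly robust. Appendix A gives a ridesharing network in which a regenerative policy switches less than once in $10^{28}$ steps, while Relay observes one integer and switches in at least half of all steps.

**Related work.** The closest results concern regenerative switchbacks [8, 14]. In a queueing model, Li et al. [14] prove central limit theorems for these designs, and for fixed intervals of length much larger than $\sqrt n$. Relay contains a regenerative design as its smallest case.

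Other work chooses switching times without looking at the state, and discards observations after a switch [3, 11, 12]. These papers allow nonstationary environments, which we do not, apart from additive shocks. For standard switchbacks without discarding, Hu and Wager [12] find that the error decays only as $n^{-1/3}$. Wen et al. [18] study the tension between carryover and autocorrelated rewards, and Zeng et al. [19] adaptively balance covariates across many units. A third approach corrects the estimator using fitted value functions or density ratios [6, 13]. Our product bound is analogous to those for doubly robust estimators [13], but here it is produced by the design.

With known stationary distributions, our switching rule would be simulated tempering [7, 16]. Auxiliary variables have long been used in Monte Carlo methods to avoid computing an acceptance ratio [2, 5, 17], and Relay belongs to this tradition. In our setting no density is available, even up to a constant, and the single trajectory cannot be reset.

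## 2 Preliminaries

We use the model of [8], with the addition of an observed statistic.

**Notation.** Measures are row vectors and functions are column vectors. We write $I(\cdot)$ for an indicator, $\|\cdot\|_{TV}=\frac12\|\cdot\|_1$, and $\ell'=3-\ell$ for $\ell\in\{1,2\}$. Sums over $t<n$ start at $t=0$.

**Two Markov chains.** The state space $S$ is finite. Chain $\ell$ has an irreducible transition matrix $P_\ell$ with stationary distribution $\pi_\ell$. We call the chains *memoryless* if every row of $P_\ell$ equals $\pi_\ell$.

**Policies.** At time $t\ge0$ the system is in state $X_t$. The experimenter picks $A_t\in\{1,2\}$, and $X_{t+1}$ is drawn from $P_{A_t}(X_t,\cdot)$. A policy may use past states, past actions, independent randomness and the horizon $n$. It does not use rewards, so that one run serves every metric. A pilot phase may precede time $0$, and $A_{-1}$ denotes the chain in place when it ends. A *switch* occurs at time $t$ if $A_t\ne A_{t-1}$.

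**Rewards.** Step $t$ yields a bounded reward $R_{t+1}$, whose conditional law depends only on $(A_t,X_t,X_{t+1})$. Let $r_\ell(x)=E\{R_{t+1}\mid X_t=x,A_t=\ell\}$ and $\alpha_\ell=\pi_\ell r_\ell$. The treatment effect is $\alpha=\alpha_2-\alpha_1$.

**Allocation.** We fix rational target proportions $q_1,q_2>0$ with $q_1+q_2=1$.

**Observed statistic.** Let $\phi$ map $S$ onto a set of $k$ values, and let $Y_t=\phi(X_t)$. A *$\phi$-policy* sees states only through $\phi$. Write $\nu_\ell$ for the law of $\phi$ under $\pi_\ell$, and $\pi_\ell(\cdot\mid y)$ for the conditional law given $\phi=y$. The statistic is *sufficient* if $\pi_1(\cdot\mid y)=\pi_2(\cdot\mid y)$ for all $y$, or equivalently if $\pi_2/\pi_1$ is a function of $\phi$. The identity map is always sufficient.

**Mixing.** Let $\lambda$ be the larger, over $\ell=1,2$, of the norms of $P_\ell$ on the mean-zero subspace of $L^2(\pi_\ell)$. Let $\eta=\max_{\ell,x,x'}\|P_\ell(x,\cdot)-P_\ell(x',\cdot)\|_{TV}$. Both are less than one if the matrices are positive. We assume $\lambda<1$ or $\eta<1$ only where stated, and we never assume reversibility.

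## 3 Sample Average Estimation

Let $\Gamma_n(\ell,x)=\sum_{t<n}I(A_t=\ell,X_t=x)$ and $T_n(\ell)=\sum_x\Gamma_n(\ell,x)$. The sample average estimator is

$$\bar\alpha_n=\bar\alpha_n(2)-\bar\alpha_n(1),\qquad \bar\alpha_n(\ell)=\frac{\sum_{t<n}I(A_t=\ell)R_{t+1}}{\max\{T_n(\ell),1\}}.$$

Let $W_n(x)$ be the number of switches made in state $x$ before time $n$, and let $W_n=\sum_xW_n(x)$. The *net flux* at $x$ is the number of these switches from 1 to 2, minus the number from 2 to 1:

$$F_n(x)=\sum_{t<n}I(X_t=x)\big[I(A_t=2)-I(A_{t-1}=2)\big].$$

Following [8], let $g_\ell$ solve Poisson's equation $g_\ell-P_\ell g_\ell=r_\ell-\alpha_\ell$, and put

$$\sigma_\ell^2(x)=\operatorname{Var}\big(R_1+g_\ell(X_1)\mid X_0=x,A_0=\ell\big),\qquad \bar\sigma_\ell^2=\pi_\ell\sigma_\ell^2 .$$

Then $\bar\sigma_\ell^2$ is the asymptotic variance of the average reward when chain $\ell$ runs alone. The next lemma shows that interference enters only through the net flux.

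**Lemma 1.** *Under any policy,*

$$\begin{aligned}\sum_{t<n}I(A_t=\ell)(R_{t+1}-\alpha_\ell)&=M_n(\ell)+\sum_{t<n}I(A_t=\ell)\big[g_\ell(X_t)-g_\ell(X_{t+1})\big]\\&=M_n(\ell)+(-1)^\ell F_ng_\ell+O(1).\end{aligned}\tag{1}$$

*Here $M_n(\ell)$ is a martingale with bounded increments, whose conditional variances are $I(A_t=\ell)\sigma_\ell^2(X_t)$.*

## 4 Interference-Free Policies

In this section we characterize the policies under which sample averages are consistent. Proofs are in Appendix B.

**Definition 2.** A policy is *interference-free* if $\Gamma_n(\ell,x)/n\xrightarrow{p}q_\ell\pi_\ell(x)$ for all $\ell,x$.

In the language of [8], such a policy is time-average regular, with the policy limits of two separate runs.

**Theorem 3.** *Suppose $T_n(\ell)/n\xrightarrow{p}q_\ell$. The following are equivalent:*

*(a) $\bar\alpha_n\xrightarrow{p}\alpha$ for every choice of reward distributions;*

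*(b) the policy is interference-free;*

*(c) $F_n/n\xrightarrow{p}0$.*

*In that case $W_n(x)/n\le2\min_\ell q_\ell\pi_\ell(x)+o_p(1)$ for every $x$. Hence $W_n/n\le\rho^*+o_p(1)$, where*

$$\rho^*=2\sum_{x\in S}\min\{q_1\pi_1(x),\,q_2\pi_2(x)\}.\tag{2}$$

For $q_1=q_2$ we have $\rho^*=1-\|\pi_1-\pi_2\|_{TV}$. The next result shows that a sufficient statistic is necessary to reach this rate, even for the simplest dynamics with the given stationary distributions.

**Proposition 4.** *Suppose the chains are memoryless. An interference-free $\phi$-policy makes only $o_p(n)$ switches at any value $y$ with $\pi_1(\cdot\mid y)\ne\pi_2(\cdot\mid y)$. In particular, it can attain $\rho^*$ only if $\phi$ is sufficient.*

Taking $\phi$ constant, an ordinary switchback with a positive switching rate is not interference-free for these chains unless $\pi_1=\pi_2$.

## 5 An Online Experimental Design: Relay

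If the stationary distributions were known, one could leave chain $\ell$ in state $x$ with probability $\min\{1,q_{\ell'}\pi_{\ell'}(x)/(q_\ell\pi_\ell(x))\}$. With fixed estimates in their place, estimation error would in general produce a net flux that grows linearly in time. Relay uses histograms that are updated so as to keep the flux bounded. Proofs for this section are in Appendix C.

### 5.1 The Design

Fix $\theta\in(0,1]$, and fix $m$ such that $m_\ell=q_\ell m$ are integers. Relay keeps $m_\ell$ *tokens* for chain $\ell$, each placed at a value of $\phi$. Let $N_t(\ell,y)$ count the tokens of chain $\ell$ at $y$, and suppose $N_0(A_{-1},Y_0)\ge1$. At time $t$, with $\ell=A_{t-1}$, Relay takes two steps.

1. **Hand over.** Set $A_t=\ell'$ with probability
$$s_t=\theta\min\Big\{1,\frac{N_t(\ell',Y_t)}{N_t(\ell,Y_t)}\Big\},\tag{3}$$
and otherwise set $A_t=\ell$.
2. **Run.** Run chain $A_t$ for one step, and move one of its tokens from $Y_t$ to $Y_{t+1}$.

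Both steps are well defined, because the chain in place always has a token at the current value. We call that token *active* and the other $m-1$ tokens *paused*. A switch pauses the active token and wakes a token of the other chain at the same place. If $\phi$ is the identity and $m_1=m_2=1$, Relay is a regenerative policy.

**Definition 5.** In a *seeded start*, $m_\ell$ states (the seeds) are drawn from $\pi_\ell$ for each $\ell$, all independently. One of the $m$ seeds is selected uniformly and independently. It is $X_0$, and its chain is $A_{-1}$. The policy is told the $\phi$-values of the seeds and which seed was selected. Relay places its tokens at these values.

Let $\hat\nu_1,\hat\nu_2$ be the empirical distributions of $j_1$ and $j_2$ independent draws from $\nu_1$ and $\nu_2$. Define

$$\rho(j_1,j_2)=2\sum_yE\min\{q_1\hat\nu_1(y),\,q_2\hat\nu_2(y)\}.$$

This is the expected value of the limit (2), computed from samples.

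**Theorem 6.** *Let $\phi$ be sufficient. Under Relay with a seeded start, for every $t\ge0$,*

$$P(A_t=\ell,\ X_t=x)=q_\ell\pi_\ell(x)\quad\text{for all }\ell,x,\tag{4}$$

*and $P(A_t\ne A_{t-1})=\theta\rho(m_1,m_2)$. Moreover, $\rho^*-\sqrt{k/m}\le\rho(m_1,m_2)\le\rho^*$.*

Equation (4) concerns the full state, including the part that the design never sees. It implies that $E\{R_{t+1}\mid A_t=\ell\}=\alpha_\ell$ exactly, for every $t$ and every metric. The key to the proof is that both steps of Relay preserve the law of the seeded start.

**Remark 7.** Seeds can be obtained from the single run. Select the index of the active seed first, and generate that seed last. If the state is observed, there is a randomized stopping rule that uses only $|S|$, has finite mean, and stops an unknown irreducible chain exactly in stationarity from any starting state [1, 15]. Repeating it gives a seeded start in $O(m)$ expected steps. If only $\phi$ is observed, running $w$ steps per seed gives a start within $m\max_{\ell,x}\|P_\ell^w(x,\cdot)-\pi_\ell\|_{TV}$ of a seeded one in total variation. Theorem 12 shows that consistency does not require seeds at all.

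### 5.2 Optimality among Exact Policies

Consider $\phi$-policies with a seeded start whose rules do not depend on the chains. Call such a policy *exact* if (4) holds for all $t$ and all pairs of chains for which $\phi$ is sufficient. The gap between $\rho(m_1,m_2)$ and $\rho^*$ turns out to be the precise price of not knowing the chains.

**Theorem 8.** *Consider any exact policy, and any pair of chains for which $\phi$ is sufficient.*

*(a) $P(A_0\ne A_{-1})\le\rho(m_1,m_2)$. Hence Relay with $\theta=1$ maximizes $\inf_tP(A_t\ne A_{t-1})$ among exact policies, simultaneously for all such pairs.*

*(b) If the chains are memoryless, then $P(A_t\ne A_{t-1})\le\rho(m_1+t,m_2+t)$ for all $t$. If also $q_1=q_2$ and both $\nu_\ell$ are uniform, this is at most $(m/2+t)/k$.*

By (b), an exact policy can need on the order of $k$ observations before it switches at a constant rate. By Theorem 6, on the order of $k$ seeds are enough.

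## 6 Sample Averages with Relay: Variance and Robustness

Proofs for this section are in Appendix D.

### 6.1 Variance

We start with the fully observed case.

**Theorem 9.** *Let $\phi$ be the identity. Run Relay from a seeded start, with $m\to\infty$ and $m/n\to0$. Then Relay is interference-free, $W_n/n\xrightarrow{p}\theta\rho^*$, and*

$$\sqrt n(\bar\alpha_n-\alpha)\Rightarrow\mathcal N\big(0,\ \bar\sigma_1^2/q_1+\bar\sigma_2^2/q_2\big).$$

So the bound in Theorem 3 is attained for every pair of irreducible chains. The variance is that of two uninterrupted runs. It is also the variance of the MLE at these policy limits [8, Theorem 8], so fitting the chains would gain nothing under this design.

For large or hidden state spaces we have a finite-sample result. Let $v_\ell$ be the stationary variance of a single reward under chain $\ell$.

**Theorem 10.** *Let $\phi$ be sufficient and $\lambda<1$. Under Relay with a seeded start, for all $n$ and $m$,*

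$$E\Big\{\Big(\frac{T_n(\ell)}{nq_\ell}\Big)^2\big(\bar\alpha_n(\ell)-\alpha_\ell\big)^2\Big\}\le\frac{2v_\ell}{nq_\ell(1-\lambda)},\tag{5}$$

$$E\Big|\frac{T_n(\ell)}n-q_\ell\Big|\le\frac3{\theta\rho^*}\Big(\frac1{\sqrt{n(1-\lambda)}}+\sqrt{\frac km}\Big).\tag{6}$$

*As $m,n\to\infty$, Relay is interference-free and $W_n/n\xrightarrow{p}\theta\rho^*$.*

The joint process of state and tokens is in general reducible, so the usual spectral gap bounds do not apply to it. We use an energy inequality that needs only the mixing of each chain alone (Lemma 13).

We can now quantify the benefit of frequent switching. Let $q_1=q_2$, and suppose the recorded reward is $R_{t+1}+B_t$. The shocks $B_t$ are independent of the experiment, stationary and centered, with absolutely summable autocovariances $\gamma_h$. If $T_n(\ell)/n\xrightarrow{p}1/2$, they add $2\Xi_n+o_p(1)$ to $\sqrt n(\bar\alpha_n-\alpha)$, where

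$$\Xi_n=n^{-1/2}\sum_{t<n}(-1)^{A_t}B_t .$$

**Proposition 11.** *(a) Let a policy satisfy $W_n/n\le w+o_p(1)$, with $0<w<1$. Then there are first-order autoregressive shocks for which $\liminf_nE\,\Xi_n^2\ge\gamma_0/(2\sqrt w)$.*

*(b) In the setting of Theorem 10, let $\theta\le1/2$ and $m\to\infty$. Then for every shock process as above,*

$$\limsup_nE\,\Xi_n^2\le\frac{\gamma_0}{(\theta\rho^*)^2(1-\lambda)}.$$

For a policy that regenerates at $x_0$, part (a) applies with $w=\min_\ell\pi_\ell(x_0)$. For switchbacks with growing intervals it applies with every $w>0$, so their worst-case cost is unbounded.

### 6.2 Double Robustness

In practice $\phi$ will be only approximately sufficient. Define

$$\epsilon=\max_x\Big|\log\frac{\pi_2(x\mid\phi(x))}{\pi_1(x\mid\phi(x))}\Big|,\qquad \omega_\ell=\min_h\max_x|g_\ell(x)-h(\phi(x))| .$$

These measure how much of the density ratio, and how much of the value function, is missed by $\phi$. Let $c(y)$ be the initial number of paused tokens at $y$, and set

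$$e_0=\sum_y\Big|\frac{c(y)+1}m-q_1\nu_1(y)-q_2\nu_2(y)\Big| .$$

A seeded start has $Ee_0\le\sqrt{k/m}+k/m$.

**Theorem 12.** *Run Relay with any $\phi$, any fixed $m$, and any start. Almost surely, the limits*

$$\hat q_\ell=\lim_n T_n(\ell)/n,\qquad\hat\rho=\lim_n W_n/n,\qquad b_\ell=\lim_n\bar\alpha_n(\ell)-\alpha_\ell$$

*exist, satisfy $\hat q_\ell\ge\hat\rho/2>0$, and have the following properties.*

*(a) If $\omega_\ell=0$, then $b_\ell=0$. The same holds if $\epsilon=0$ and $\theta<1$.*

*(b) If $\eta<1$, then*

$$|b_\ell|\le\frac{1+\eta}{1-\eta}\cdot\frac{\epsilon\,\omega_\ell}{\hat q_\ell},\tag{7}$$

$$\hat\rho\ge\theta\big[\min\{q_1,q_2\}(1-\|\pi_1-\pi_2\|_{TV})-e_0\big]-\frac{\epsilon}{1-\eta}.\tag{8}$$

The constants involve neither $|S|$ nor $m$, and (8) controls the denominator in (7). The proof balances the relative entropy created by handovers against the relative entropy dissipated by the chains.

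The product in (7) has the right order. Take memoryless chains on $\{0,1\}$ with $\pi_\ell(1)=(1+(-1)^\ell\delta)/2$ and $r_\ell(x)=x$. With constant $\phi$, $m_1=m_2$ and $\theta=1$, Relay alternates at every step. Then $|b_\ell|=\delta$, while the bound is $2\delta+O(\delta^3)$.

## 7 Conclusion

We end with three limits of these results. First, Theorem 3 shows that the cooperative exploration of [8] is incompatible with sample averages that are consistent for every metric. The net flux that lets one chain steer the system for the other is also what biases the averages. When the state space is small and observed, and there are no shocks, the design of [8] can therefore have much lower variance than Relay.

Second, Theorem 8 determines the best switching probability that an exact policy can guarantee at every step. We do not know the best probability at a given later step, when the policy may use what it has learned during the run.

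Finally, a paused token remains useful only while the dynamics stay the same. It would be interesting to know how quickly tokens must be replaced when the transition matrices drift.

## A An Example: A Ridesharing Network

There are $L$ cars in $d$ zones, and the state $x=(x_1,\dots,x_d)$ lists the number of cars in each zone. Requests arrive in zone $i$ at Poisson rate $\kappa_i$. If a car is present, a request moves it to zone $j$ with probability $p_{ij}$. The routing matrix is irreducible, with stationary distribution $u$. The experimenter acts at integer times, so the transition matrices are positive. By the product formula of [9],

$$\pi_1(x)\propto\prod_i(u_i/\kappa_i)^{x_i}.$$

The treatment is a discount that multiplies demand by an unknown factor $\tau>1$ in a nonempty proper subset $D$ of the zones. Then $\pi_2(x)/\pi_1(x)\propto\tau^{-\phi(x)}$, where $\phi(x)=\sum_{i\in D}x_i$. So the number of cars in $D$ is sufficient, whatever the rates and the routing. It takes $k=L+1$ values, and in general it is not a Markov chain. Since $\pi_2\ge\tau^{-L}\pi_1$, equal allocation gives $\rho^*\ge\tau^{-L}$.

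Take $L=d=50$ and $\tau=1.01$, and suppose the control system is balanced, so that $u_i/\kappa_i$ is constant. Then $\pi_1$ is uniform on $\binom{99}{49}>10^{28}$ states. A regenerative policy has switching rate below $10^{-28}$, and the nonparametric MLE cannot be formed until every state has been visited. On the other hand $\rho^*>0.6$. With $m=5100$ seeds and $\theta=1$, Relay switches with probability at least $0.5$ at every step. By (4), each step has the correct mean for every metric, including the number of rides served in any single zone.

## B Proofs: Sections 3 and 4

**Proof of Lemma 1.** Let $M_n(\ell)$ be the sum over $t<n$ of

$$I(A_t=\ell)\big[R_{t+1}-\alpha_\ell+g_\ell(X_{t+1})-g_\ell(X_t)\big].$$

Given the history through $A_t$, this term has mean zero by Poisson's equation, and it has the stated variance. This gives the first line of (1). Summation by parts turns the remaining sum into

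$$\sum_{t<n}g_\ell(X_t)\big[I(A_t=\ell)-I(A_{t-1}=\ell)\big]+I(A_{-1}=\ell)g_\ell(X_0)-I(A_{n-1}=\ell)g_\ell(X_n).$$

The first term is $(-1)^\ell F_ng_\ell$, and the others are bounded. ∎

**Proof of Theorem 3.** For (a) ⇒ (b), take $R_{t+1}=I(A_t=\ell,X_t=x)$.

For (b) ⇒ (c), let $g$ be the indicator of a state $x$, and let $f=g-P_2g$. Then $\pi_2f=0$, and $g$ solves Poisson's equation for the reward $f(X_t)$. Lemma 1 gives

$$F_n(x)=\sum_z\Gamma_n(2,z)f(z)+O_p(\sqrt n)=o_p(n).$$

The implication (c) ⇒ (a) follows on dividing (1) by $T_n(\ell)$.

Finally, the number of switches into chain $\ell$ at $x$ is at most $\Gamma_n(\ell,x)$. The sum of two numbers is twice their minimum plus their absolute difference. Hence $W_n(x)\le2\min_\ell\Gamma_n(\ell,x)+|F_n(x)|$, and (b) and (c) give the bound. ∎

**Proof of Proposition 4.** Let $V_n(\ell,y)$ count the switches out of chain $\ell$ made when $Y_t=y$. For $t\ge1$, condition on the history through $A_{t-1}$ and on $(Y_t,A_t)$. The policy sees only $\phi$, so $X_t$ has conditional law $\pi_{A_{t-1}}(\cdot\mid Y_t)$. By orthogonality of martingale differences, for $\phi(x)=y$,

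$$F_n(x)=V_n(1,y)\pi_1(x\mid y)-V_n(2,y)\pi_2(x\mid y)+O_p(\sqrt n).$$

The left side is $o_p(n)$ by Theorem 3. Summing over $x\in\phi^{-1}(y)$ gives $V_n(1,y)-V_n(2,y)=o_p(n)$. Therefore $V_n(1,y)[\pi_1(x\mid y)-\pi_2(x\mid y)]=o_p(n)$ for each such $x$, which proves the first claim. The second follows from the bounds on $W_n(x)$ in Theorem 3, since every term of (2) is positive. ∎

## C Proofs: Section 5

We first set up notation that is also used in Appendix D. A *configuration* is a triple $(\ell,x,N)$, where $N$ is a pair of histograms with totals $m_1,m_2$ and $N(\ell,\phi(x))\ge1$. Let $Z$ be the histogram of paused tokens, obtained by subtracting one from $N(\ell,\phi(x))$. We use the coordinates $(\ell,x,N)$ and $(\ell,x,Z)$ interchangeably.

Write $\xi_t=(A_{t-1},X_t,N_t)$ and $\xi_t^+=(A_t,X_t,N_t)$. The handover kernel $H$ takes $\xi_t$ to $\xi_t^+$, and it fixes $(x,N)$. The run kernel $Q$ takes $\xi_t^+$ to $\xi_{t+1}$. It fixes $(\ell,Z)$ and applies $P_\ell$ to $x$.

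A switch from 1 to 2 at $y$ lowers $Z(2,y)$ by one and raises $Z(1,y)$ by one. The opposite switch undoes this. So, for any $\phi$, the paused histogram $Z_n$ of $\xi_n$ satisfies

$$Z_n(1,y)+Z_n(2,y)=c(y),\qquad\sum_{x:\phi(x)=y}F_n(x)=Z_0(2,y)-Z_n(2,y).\tag{9}$$

Let $\mathrm{Mult}$ be the joint law of two independent multinomial histograms with parameters $(m_1,\nu_1)$ and $(m_2,\nu_2)$. Let $\mathrm{Mult}_\ell$ be the same law with $m_\ell$ replaced by $m_\ell-1$. For $y=\phi(x)$, the multinomial formula gives $\mathrm{Mult}(N)N(\ell,y)=m_\ell\nu_\ell(y)\mathrm{Mult}_\ell(Z)$. The law $\mu$ of $\xi_0$ under a seeded start therefore has two expressions:

$$\mu(\ell,x,N)=q_\ell\,\pi_\ell(x)\,\mathrm{Mult}_\ell(Z)=\mathrm{Mult}(N)\,\frac{N(\ell,y)}m\,\pi_\ell(x\mid y).\tag{10}$$

Finally, put $\hat a_\ell(y)=N(\ell,y)/m$ and $a_\ell(y)=q_\ell\nu_\ell(y)$. Under $\mu$, the histograms $N$ have law $\mathrm{Mult}$. Thus $\hat a_1$ and $\hat a_2$ are independent, and $\hat a_\ell(y)$ has mean $a_\ell(y)$ and variance at most $a_\ell(y)/m$.

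**Proof of Theorem 6.** The first expression in (10) and $\pi_\ell P_\ell=\pi_\ell$ give $\mu Q=\mu$. By the second expression and (3), the mass that $H$ moves from $(\ell,x,N)$ to $(\ell',x,N)$ is

$$\theta\,\mathrm{Mult}(N)\min\{\hat a_1(y),\hat a_2(y)\}\,\pi_\ell(x\mid y).\tag{11}$$

By sufficiency this does not depend on $\ell$, so $H$ is reversible with respect to $\mu$. Hence every $\xi_t$ and every $\xi_t^+$ has law $\mu$, which proves (4). Summing (11) over configurations gives the switching probability $\theta\rho(m_1,m_2)$.

Sufficiency also gives $\rho^*=2\sum_y\min_\ell a_\ell(y)=1-\|a_1-a_2\|_1$. Likewise $\rho(m_1,m_2)=1-E\|\hat a_1-\hat a_2\|_1$. By Jensen's inequality and the Cauchy–Schwarz inequality,

$$0\le\rho^*-\rho(m_1,m_2)\le\sum_y\sqrt{\frac{a_1(y)+a_2(y)}m}\le\sqrt{\frac km}.\qquad∎$$

**Proof of Theorem 8.** Every pair of positive distributions $(\nu_1,\nu_2)$ arises from memoryless chains for which $\phi$ is sufficient: take both $\pi_\ell(\cdot\mid y)$ uniform.

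Fix $t$ and consider memoryless chains. We can generate the policy's observations through time $t$ as follows. For each $\ell$, draw $m_\ell+t$ independent values from $\nu_\ell$. The first $m_\ell$ are the values of the seeds. For $1\le i\le t$, the value $Y_i$ is draw number $m_\ell+i$ of chain $\ell=A_{i-1}$.

Let $\hat\nu=(\hat\nu_1,\hat\nu_2)$ be the empirical distributions of all these draws, used or not. Given $\hat\nu$, the draws of each chain are in uniformly random order. So the conditional law of the observations and actions does not depend on $(\nu_1,\nu_2)$.

By exactness and $\pi_\ell P_\ell=\pi_\ell$ (or the seeded start, if $t=0$), the events $\{A_t=\ell,Y_t=y\}$ and $\{A_{t-1}=\ell,Y_t=y\}$ both have probability $q_\ell\nu_\ell(y)=E\{q_\ell\hat\nu_\ell(y)\}$. This holds for all positive $(\nu_1,\nu_2)$. Multinomial counts are a complete statistic, since the multinomial probabilities are linearly independent polynomials. Therefore

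$$P(A_t=\ell,Y_t=y\mid\hat\nu)=P(A_{t-1}=\ell,Y_t=y\mid\hat\nu)=q_\ell\hat\nu_\ell(y).$$

The first equality says that, given $\hat\nu$, the two directions of switching at $y$ are equally likely. The second bounds the probability of a switch out of chain $\ell$ at $y$ by $q_\ell\hat\nu_\ell(y)$. So a switch at $y$ has conditional probability at most $2\min_\ell q_\ell\hat\nu_\ell(y)$. Summing over $y$ and taking expectations gives the first bound in (b).

For the second bound, put $j=m/2+t$. The minimum of two nonnegative integers is at most their product, so $\rho(j,j)\le j^{-1}k(j/k)^2=j/k$.

At time $0$, the law of the policy's observations depends on the chains only through $(\nu_1,\nu_2)$. So the bound for $t=0$ holds for all pairs. Together with Theorem 6, this proves (a). ∎

## D Proofs: Section 6

In the next two lemmas, $\phi$ is sufficient and Relay has a seeded start. Let $\mathcal H\subset L^2(\mu)$ consist of the functions $f$ with $\sum_x\pi_\ell(x)f(\ell,x,Z)=0$ for all $(\ell,Z)$. Norms and inner products of functions of configurations are those of $L^2(\mu)$.

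**Lemma 13.** *Suppose $\lambda<1$. For $f\in\mathcal H$ and real numbers $w_0,\dots,w_{n-1}$,*

$$E\Big(\sum_{t<n}w_tf(\xi_t^+)\Big)^2\le\frac{1+\lambda}{1-\lambda}\,\|f\|^2\sum_{t<n}w_t^2 .$$

*The same holds with $\xi_t$ in place of $\xi_t^+$.*

**Proof.** The operator $H$ is a self-adjoint contraction. The operator $Q$ maps $\mathcal H$ into itself with norm at most $\lambda$. It fixes every element of $\mathcal H^\perp$, which consists of the functions of $(\ell,Z)$.

Set $u_n=0$ and $u_t=w_tf+QHu_{t+1}$, and let $C^2=\|f\|^2\sum_tw_t^2$. The chain $\xi_t^+$ is stationary with kernel $QH$, so the expectation in question equals

$$C^2+2\sum_{t<n}\langle w_tf,QHu_{t+1}\rangle=C^2+2\sum_{t<n}\langle w_tf,Qh_t\rangle,\tag{12}$$

where $h_t$ is the projection of $Hu_{t+1}$ onto $\mathcal H$. The decomposition $u_t=(w_tf+Qh_t)+(Hu_{t+1}-h_t)$ is orthogonal. Hence

$$\|u_t\|^2\le\|w_tf+Qh_t\|^2+\|u_{t+1}\|^2-\|h_t\|^2 .$$

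Summing over $t$ gives $\sum_t\|h_t\|^2\le\sum_t\|w_tf+Qh_t\|^2$. Put $V^2=\sum_t\|h_t\|^2$. The triangle inequality yields $V\le C+\lambda V$, so $V\le C/(1-\lambda)$. Thus (12) is at most $C^2+2C\lambda V\le C^2(1+\lambda)/(1-\lambda)$.

The chain $\xi_t$ has kernel $HQ$, and $\langle f,(HQ)^if\rangle=\langle f,(Q^*H)^if\rangle$. The adjoint $Q^*$ has the properties of $Q$ used above, so the same argument applies. ∎

Define the ideal switching probability $s^*(\ell,x)=\theta\min\{1,a_{\ell'}(y)/a_\ell(y)\}$, where $y=\phi(x)$. Write $s_t^*=s^*(A_{t-1},X_t)$. The mean of $s^*(\ell,\cdot)$ under $\pi_\ell$ is $\bar s_\ell=\theta\rho^*/(2q_\ell)$. With $I_t=I(A_t\ne A_{t-1})$, we decompose

$$I_t-\bar s_{A_{t-1}}=(I_t-s_t)+(s_t^*-\bar s_{A_{t-1}})+(s_t-s_t^*).\tag{13}$$

**Lemma 14.** *The first term in (13) is a martingale difference with variance at most $1/4$. The second equals $f(\xi_t)$ for some $f\in\mathcal H$ with $\|f\|^2\le1/4$. The third satisfies $E|s_t-s_t^*|\le5\sqrt{k/m}$.*

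**Proof.** The first two claims follow from the definitions, since a variable with values in $[0,1]$ has variance at most $1/4$. For the third, (10) shows that given $N$, the pair $(\ell,y)$ has probability $\hat a_\ell(y)$. Dropping the argument $y$, on that event we have

$$\begin{aligned}\hat a_\ell|s_t-s_t^*|&\le\big|\min\{\hat a_\ell,\hat a_{\ell'}\}-\min\{a_\ell,a_{\ell'}\}\big|+|\hat a_\ell-a_\ell|\\&\le2|\hat a_\ell-a_\ell|+|\hat a_{\ell'}-a_{\ell'}|.\end{aligned}$$

Hence $E|s_t-s_t^*|\le3\sum_{\ell,y}\sqrt{a_\ell(y)/m}\le3\sqrt{2k/m}$. ∎

All three properties persist when (13) is multiplied by a function of $A_{t-1}$ bounded by one. We will also use the elementary inequality

$$\frac12\Big(1+\sqrt{\frac{1+\lambda}{1-\lambda}}\Big)\le\frac1{\sqrt{1-\lambda}}.\tag{14}$$

Let $T_n'(\ell)=\sum_{t<n}I(A_{t-1}=\ell)$, which differs from $T_n(\ell)$ by at most one. Let

$$\Delta_n(\ell)=\sum_{t<n}I(A_{t-1}=\ell)(I_t-\bar s_\ell).$$

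The number of switches out of chain $\ell$ is $\bar s_\ell T_n'(\ell)+\Delta_n(\ell)$. These two numbers differ by at most one, because switches alternate in direction. Also $T_n'(1)/q_1-T_n'(2)/q_2=(T_n'(1)-nq_1)/(q_1q_2)$ and $q_1q_2\le1/4$. It follows that

$$|T_n(\ell)-nq_\ell|\le1+\frac{1+|\Delta_n(1)|+|\Delta_n(2)|}{2\theta\rho^*}.\tag{15}$$

In particular, if both $\Delta_n(\ell)$ are $o_p(n)$, then $T_n(\ell)/n\xrightarrow{p}q_\ell$ and $W_n/n\xrightarrow{p}\sum_\ell q_\ell\bar s_\ell=\theta\rho^*$.

**Proof of Theorem 9.** Since $\phi$ is the identity, (9) gives $\|F_n\|_1\le2m=o(n)$.

By Lemma 14, the first and third terms of (13) contribute $o_p(n)$ to $\Delta_n(\ell)$. For the second term, apply Lemma 1 to the reward $s^*(\ell,X_{t+1})$, whose stationary mean under chain $\ell$ is $\bar s_\ell$. After a shift of the time index, this shows that the contribution is $O_p(\sqrt n+m)$. So $\Delta_n(\ell)=o_p(n)$, which gives the limits of $T_n(\ell)/n$ and $W_n/n$. By Theorem 3, Relay is interference-free.

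Each step of chain $\ell$ moves one of its tokens from $X_t$ to $X_{t+1}$. Hence

$$\sum_{t<n}I(A_t=\ell)\big[g_\ell(X_t)-g_\ell(X_{t+1})\big]=\sum_x\big[N_0(\ell,x)-N_n(\ell,x)\big]g_\ell(x).$$

Both histograms are multinomial with parameters $(m_\ell,\pi_\ell)$, so this is $O_p(\sqrt m)=o_p(\sqrt n)$.

The martingales $M_n(1)$ and $M_n(2)$ have bounded increments and never move at the same step. Their predictable variations satisfy

$$\frac1n\sum_x\Gamma_n(\ell,x)\sigma_\ell^2(x)\xrightarrow{p}q_\ell\bar\sigma_\ell^2.$$

By the central limit theorem for martingale arrays with constant limiting variance [10, Section 3.2] and the Cramér–Wold device, the variables $M_n(\ell)/\sqrt n$ converge jointly to independent centered normals with these variances. The result follows from the first line of (1) and Slutsky's lemma. ∎

**Proof of Theorem 10.** Write $v_\ell=v'+v''$, where $v''$ is the variance of $r_\ell$ under $\pi_\ell$ and $v'$ is the mean conditional variance of the reward given the state. We have

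$$T_n(\ell)\big(\bar\alpha_n(\ell)-\alpha_\ell\big)=\sum_{t<n}I(A_t=\ell)\big(R_{t+1}-r_\ell(X_t)\big)+\sum_{t<n}I(A_t=\ell)\big(r_\ell(X_t)-\alpha_\ell\big).$$

By (4), the first sum is a martingale with second moment $nq_\ell v'$. By Lemma 13, the second sum has second moment at most $nq_\ell v''(1+\lambda)/(1-\lambda)$. The triangle and Cauchy–Schwarz inequalities bound the second moment of the total by

$$nq_\ell(v'+v'')\Big(1+\frac{1+\lambda}{1-\lambda}\Big)=\frac{2nq_\ell v_\ell}{1-\lambda}.$$

This is (5). Next, Lemmas 13 and 14 and (14) give

$$E|\Delta_n(1)|+E|\Delta_n(2)|\le2\sqrt{\frac n{1-\lambda}}+5n\sqrt{\frac km}.$$

Substituting in (15) and using $\theta\rho^*\le1$ proves (6). As $m,n\to\infty$ we have $\Delta_n(\ell)=o_p(n)$, which gives the switching rate. Finally, (5) and (6) give consistency for all rewards, so Relay is interference-free by Theorem 3. ∎

**Proof of Proposition 11.** Write $\chi_t=(-1)^{A_t}$.

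(a) Let $\gamma_h=\gamma_0\beta^{|h|}$ with $0<\beta<1$. Let $G$ be the probability measure on $[-\pi,\pi]$ with density $|\sum_{t<n}\chi_te^{itz}|^2/(2\pi n)$. Then

$$\int\cos z\,dG=\frac1n\sum_{t=1}^{n-1}\chi_t\chi_{t-1}\ge1-\frac{2W_n+1}n.$$

By Jensen's inequality,

$$E\{\Xi_n^2\mid\chi\}=\int\frac{\gamma_0(1-\beta^2)}{1+\beta^2-2\beta\cos z}\,dG\ge\frac{\gamma_0(1-\beta^2)}{(1-\beta)^2+2\beta(2W_n+1)/n}.$$

So $\liminf_nE\,\Xi_n^2\ge\gamma_0(1-\beta^2)/((1-\beta)^2+4\beta w)$. For $\beta=(1-\sqrt w)/(1+\sqrt w)$, this equals $\gamma_0/(\sqrt w(2-w))$.

(b) Put $p=\theta\rho^*\le1/2$, so that $\bar s_1=\bar s_2=p$. We have

$$\chi_t=(1-2p)\chi_{t-1}-2\chi_{t-1}(I_t-p).$$

Let $\tilde B_j=\sum_{t=j}^{n-1}(1-2p)^{t-j}B_t$. Solving the recursion gives

$$\sqrt n\,\Xi_n=(1-2p)\chi_{-1}\tilde B_0-2\sum_{j<n}\tilde B_j\chi_{j-1}(I_j-p).$$

Here $E\tilde B_j^2\le\gamma_0/(2p)^2$, and the covariance matrix of $\tilde B$ has operator norm at most $\sum_h|\gamma_h|/(2p)^2$.

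Split $I_j-p$ as in (13). For the third term, condition on the experiment and use the operator norm bound and $|s_j-s_j^*|\le1$. Its contribution has second moment $O(n\sqrt{k/m})=o(n)$. For the first two terms, condition on the shocks and apply Lemmas 13 and 14 with weights $\tilde B_j$. By (14), their contribution to $\sqrt n\,\Xi_n$ has $L^2$ norm at most

$$\frac2{\sqrt{1-\lambda}}\Big(\sum_{j<n}E\tilde B_j^2\Big)^{1/2}\le\frac{\sqrt{n\gamma_0}}{p\sqrt{1-\lambda}}.$$

The term involving $\chi_{-1}$ is bounded in $L^2$, and the claim follows. ∎

**Proof of Theorem 12.** We no longer assume sufficiency. Relations (9)–(11) and $\mu Q=\mu$ remain valid, and $\mu$ is positive on all configurations.

*Step 1: the limits.* The finite Markov chain $\xi_t$ almost surely enters a closed communicating class. Let $\psi$ be the stationary law of that class, and let $\psi^+=\psi H$, so that $\psi=\psi^+Q$. Write $s$ for the switching probability (3), viewed as a function of the configuration. By the ergodic theorem, $\hat q_\ell$ exists, $\hat\rho=E_\psi s$, and $F_n/n\to F$, where

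$$F(x)=\psi^+(\ell=2,X=x)-\psi(\ell=2,X=x)=E_\psi\big\{(-1)^{\ell+1}s\,I(X=x)\big\}.$$

Suppose $\hat\rho=0$. Then one irreducible chain runs forever within the class. It reaches a value of $\phi$ holding a token of the other chain, where $s>0$, a contradiction. So $\hat\rho>0$. Half of the switches lead into each chain, so $\hat q_\ell\ge\hat\rho/2$.

By (9), $F$ sums to zero over each set $\phi^{-1}(y)$. Also $M_n(\ell)/n\to0$ almost surely. So Lemma 1 shows that $b_\ell$ exists and that $\hat q_\ell b_\ell=(-1)^\ell F(g_\ell-h\circ\phi)$ for every function $h$. Thus

$$\hat q_\ell|b_\ell|\le\omega_\ell\|F\|_1 .\tag{16}$$

*Step 2: part (a).* The case $\omega_\ell=0$ follows from (16). If $\epsilon=0$, then $\mu$ is a positive invariant law of $QH$. Every invariant law of $QH$, including $\psi^+$, is then a mixture of the laws $\mu(\cdot\mid C)$ over the closed classes $C$ of $QH$. If $\theta<1$, then $QH\ge(1-\theta)Q$ entrywise. By irreducibility, a class that contains $(\ell,x,Z)$ also contains $(\ell,x',Z)$ for every $x'$. So each $\mu(\cdot\mid C)$ is invariant under $Q$. Hence $\psi=\psi^+$ and $F=0$.

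*Step 3: entropy balance.* Assume $\eta<1$. Write $\mathrm{KL}$ for relative entropy, and define

$$K=\sum_{\ell,Z}\psi(\ell,Z)\,\mathrm{KL}\big(\psi(\cdot\mid\ell,Z)\,\|\,\pi_\ell\big),$$

where $\psi(\cdot\mid\ell,Z)$ is the conditional law of the state. Define $K^+$ in the same way from $\psi^+$. Since $Q$ fixes $(\ell,Z)$, this pair has the same law under $\psi$ and $\psi^+$. The chain rule and the first expression in (10) give

$$K^+-K=\mathrm{KL}(\psi^+\|\mu)-\mathrm{KL}(\psi\|\mu).$$

Let $\mu_0$ be given by the second expression in (10), with $\pi_1(x\mid y)$ in place of $\pi_\ell(x\mid y)$. The computation (11) shows that $H$ is reversible with respect to $\mu_0$. So $\mathrm{KL}(\psi^+\|\mu_0)\le\mathrm{KL}(\psi\|\mu_0)$. Moreover $\log(\mu/\mu_0)=I(\ell=2)\,d(x)$, where $d(x)=\log[\pi_2(x\mid\phi(x))/\pi_1(x\mid\phi(x))]$. Therefore

$$K^+-K\le-\sum_xF(x)d(x)\le\epsilon\|F\|_1 .$$

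For any distributions $u,v$ on $S$, one has $\mathrm{KL}(uP_\ell\|vP_\ell)\le\eta\,\mathrm{KL}(u\|v)$ [4]. Since $\psi(\cdot\mid\ell,Z)=\psi^+(\cdot\mid\ell,Z)P_\ell$, this gives $K\le\eta K^+$. Combining the two bounds,

$$K\le\frac\eta{1-\eta}\,\epsilon\|F\|_1 .\tag{17}$$

*Step 4: the flux.* Let $\tilde\psi$ give $(\ell,Z,\phi(X))$ the same law as $\psi$, and then draw $X$ from $\pi_\ell(\cdot\mid\phi(X))$. The chain rule gives $\mathrm{KL}(\psi\|\tilde\psi)\le K$. Let $\tilde F(x)=E_{\tilde\psi}\{(-1)^{\ell+1}s\,I(X=x)\}$. By Pinsker's inequality,

$$\|F-\tilde F\|_1\le\|\psi-\tilde\psi\|_1\le\sqrt{2K}.$$

The function $s$ depends only on $(\ell,Z,\phi(X))$. So the rates of switching at $y$ in the two directions are the same under $\tilde\psi$ as under $\psi$. By Step 1 they have a common value $j(y)$, and $\sum_yj(y)=\hat\rho/2\le1/2$. Thus, for $y=\phi(x)$,

$$\tilde F(x)=j(y)\big[\pi_1(x\mid y)-\pi_2(x\mid y)\big].$$

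The inequality $|u-v|\le\frac12(u+v)|\log(u/v)|$ for $u,v>0$ gives $\|\tilde F\|_1\le\epsilon/2$. Using (17) and the arithmetic–geometric mean inequality,

$$\|F\|_1\le\frac\epsilon2+\sqrt{\frac{2\eta\epsilon}{1-\eta}\|F\|_1}\le\frac\epsilon2+\frac{\eta\epsilon}{1-\eta}+\frac{\|F\|_1}2 .$$

So $\|F\|_1\le\epsilon(1+\eta)/(1-\eta)$, and (16) gives (7). Substituting in (17) also gives $\sqrt{K/2}\le\epsilon/(1-\eta)$.

*Step 5: the switching rate.* Fix $(\ell,Z)$ in the support of $\psi$, and let $u(y)=Z(\ell',y)/(c(y)+1)$. By (3) and (9), $0\le u\le1$ and $s\ge\theta u(\phi(x))$. Since $\sum_y(c(y)+1)u(y)=m_{\ell'}$, the definition of $e_0$ gives $(q_1\nu_1+q_2\nu_2)u\ge q_{\ell'}-e_0$. Hence

$$\nu_\ell u=(q_1\nu_1+q_2\nu_2)u+q_{\ell'}(\nu_\ell-\nu_{\ell'})u\ge q_{\ell'}\big(1-\|\pi_1-\pi_2\|_{TV}\big)-e_0 .$$

Let $\check\psi$ give $(\ell,Z)$ the same law as $\psi$, and then draw $X$ from $\pi_\ell$. We have shown that $E_{\check\psi}s$ is at least the first term in (8). Since $\mathrm{KL}(\psi\|\check\psi)=K$ and $0\le s\le1$, Pinsker's inequality gives $\hat\rho=E_\psi s\ge E_{\check\psi}s-\sqrt{K/2}$. This proves (8). ∎
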